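\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mex}{\mathcal{M}_{ex}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{\bf Spillover Effects Under Unmeasured Confounding When
Counterfactuals Depend on the Proportion Exposed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent When outcomes depend on the proportion of a group that is exposed,
the effect of changing that proportion must be learned by comparing groups. In
observational studies, such comparisons have usually required that all
group-level confounders be measured, or that outcomes follow a linear model. In
this paper, we show that neither is necessary. We allow an unmeasured variable
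of arbitrary dimension to affect who joins a group, who is exposed, how large
the group is, and how its members respond. Under a sampling model that includes
independent sampling and Poisson arrivals, the regression of the outcome on the
proportion exposed and the group size, extrapolated to size zero, is a causal
dose-response curve. The curve is identified if and only if the reciprocals of
the available group sizes have an infinite sum. When only sizes up to some
maximum are available, we obtain bounds whose width is exponentially small in
that maximum. We determine the minimax risk and the length of the shortest valid
confidence interval, up to universal constants, in every finite sample. For $J$
groups with polynomially tailed sizes, the risk is $J^{-\omega/2}$ times an
explicit power of $\log J$. The exponent is
$\omega=\arctan(\sqrt{x_0})/\arctan(1)$ when size is exogenous and
$\omega=\arctan(x_0)/\arctan(1)$ when it need not be, where $x_0$ measures
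overlap.
\end{abstract}

\section{Introduction}

Much of the study of interference rests on two assumptions. Subjects are divided
into groups that do not affect one another \citep{sobel}, and within a group the
exposures of others matter only through the proportion exposed \citep{hudgens}.
The second, known as stratified interference, is natural when the exposure is a
shared resource. The main question for policy is then what would happen if the
proportion were different.

\citet{miles} showed how much can be learned from one group. Direct effects, and
the effects of reallocating a fixed number of exposures, can be estimated as if
there were no interference. The effect of exposing more subjects cannot be
estimated, because only one proportion is seen. For that effect they pool groups
and assume that measured covariates account for all confounding of the
proportion exposed. The weighting estimators of \citet{tchetgen} need an
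assumption of the same kind. It is often hard to believe. A clinic that shifts
many of its patients to nurses may differ from other clinics in its staff, its
management and its patients, and any of these can imitate a spillover. This is
the problem of correlated effects \citep{manski}. Group fixed effects and their
nonparametric extensions \citep{arkhangelsky} do not solve it, since they remove
confounding by holding the proportion exposed fixed.

In this paper, we show that spillover effects can be identified with no measured
confounders at all. The composition of a group is evidence about its unmeasured
environment, and the strength of this evidence depends on the size of the group.
Three exposed subjects out of four say little about the environment, whereas
thirty out of forty say a great deal. If counterfactuals depend on the
proportion, the spillover is the same in both cases. Varying the size at a fixed
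proportion therefore varies the confounding and leaves the causal effect alone.
We show that the confounding is an analytic function of size that vanishes at
size zero. Size itself may be confounded, in which case the result is a
positively weighted average of causal effects. When size is exogenous, it is the
population average.

We give a necessary and sufficient condition for identification, and the
worst-case width of the identified set when the condition fails. Because
analytic extrapolation can be very unstable, we then determine its statistical
cost. One convex program gives the minimax risk up to universal constants, for
every configuration of group sizes. The resulting rates are slower than
$J^{-1/2}$, but they are polynomial when the available sizes have geometric or
heavier tails. The price of allowing size to be confounded is that the overlap
constant is squared.

Variation in group size has been used to identify peer effects by \citet{lee},
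\citet{graham}, \citet{davezies09} and \citet{kuersteiner}, and this is the work
closest to ours. Their models are linear in means or have a linear index, with an
additive group effect. Ours has an unrestricted response function, which the
confounder may modify in any way. \citet{hoxby} also exploits chance variation
in composition, but observes each school repeatedly. Conditional independence of
exposures given a latent variable was proposed as a route to identification by
\citet{wang}, and shown by \citet{damour} to be insufficient. \citet{miao} restore
identification with an auxiliary variable, under conditions that identify the
joint law of confounder and exposures up to relabeling and make it complete.
Size plays a similar role here, but neither condition holds, and the law of the
confounder is not identified.

Several of our tools are borrowed. Removing a bias by extrapolating it away
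recalls \citet{cook}. Chebyshev approximation is used to bound average effects in
panel logit models by \citet{davezies21}. The duality between linear estimators
and two-point lower bounds follows \citet{donoho} and \citet{pw}, and complex
analysis is used to evaluate such programs by \citet{psw} and \citet{pw}. When
size is confounded, our problem is not linear, and both the upper and the lower
bound require a further argument (Lemmas \ref{l:stab} and \ref{l:B}).

\section{The Model \& Target Parameters}

\subsection{The causal and sampling models}

We observe $J$ independent and identically distributed groups. A group has $N$
subjects, listed in random order. Subject $i$ has covariates $W_i$, which may be
absent, a binary exposure $A_i$, and an outcome $Y_i\in[0,1]$. Let $N_a$ be the
number of subjects with exposure $a$, let $\bar Y_a$ be their mean outcome, and
let $\bar A\equiv N_1/N$. We call $(N_0,N_1)$ the \emph{composition} of the group.
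Each group has an unmeasured environment $U$, and each subject has unmeasured
characteristics $\varepsilon_i$. Both take values in arbitrary spaces.

\begin{Assumption}\label{a:out}
$Y_i=f_Y(U,W_i,A_i,\bar A,\varepsilon_i)$ for an unknown function $f_Y$ that is
the same for all group sizes.
\end{Assumption}

\begin{Assumption}\label{a:sub}
Given $U$, $N$ and $(A_1,\ldots,A_N)$, the pairs $(W_i,\varepsilon_i)$ are
independent, and the $i$th has an unknown law $Q_{A_i}(\cdot\mid U)$.
\end{Assumption}

\begin{Assumption}\label{a:comp}
For an unknown function $h\ge0$ and unknown bounded functions
$\lambda_0,\lambda_1>0$,
\begin{equation}\label{e:comp}
\Pr(N_0=n_0,N_1=n_1\mid U)
=\frac{h(n_0,n_1)\,\lambda_0(U)^{n_0}\lambda_1(U)^{n_1}}{Z(U)},
\end{equation}
where the normalizing constant satisfies $E\{1/Z(U)\}<\infty$.
\end{Assumption}

We denote this model by $\M$. Assumption \ref{a:out} is the outcome equation of
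\citet{miles}, in the case of dependence on the proportion, with $U$ added.
Assumption \ref{a:sub} allows $Q_0\neq Q_1$, so subjects may select into exposure
on the basis of their own counterfactual outcomes. Thus there may be unmeasured
confounding both between and within groups. Assumption \ref{a:comp} covers the
following cases.

\emph{Exogenous size.} Suppose that $N$ is independent of $U$, and that given
both, the triples $(W_i,A_i,\varepsilon_i)$ are drawn independently from an
arbitrary law depending on $U$, with $p(U)\equiv\Pr(A_i=1\mid U)\in(0,1)$. Then
\eqref{e:comp} holds with $\lambda_1=p$, $\lambda_0=1-p$ and $Z=1$. We call this
submodel $\Mex$.

\emph{Poisson arrivals.} Suppose that the triples are the points of a Poisson
process whose intensity depends arbitrarily on $U$, with bounded total mass and
positive mass $\lambda_a(U)$ on exposure $a$. Then $h=1/(n_0!\,n_1!)$ and
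$Z=e^{\lambda_0+\lambda_1}$. The confounder now drives size as well as exposure.

\emph{Dependent exposures.} Since $h$ is unknown, it can represent capacity
limits, or a tendency of subjects to choose the same exposure. The form
\eqref{e:comp} also arises as the stationary law of reversible queues with two
classes of customers \citep{kelly}. In fact, every marginal law of the composition
is compatible with $\M$, as the proof of Lemma \ref{l:B} shows.

\subsection{Counterfactuals and causal estimands}

The outcome that a subject would have with exposure $a$, were a proportion $\pi$
of the group exposed, is $Y^{a,\pi}\equiv f_Y(U,W,a,\pi,\varepsilon)$. Its mean
among the subjects in environment $U$ who naturally have exposure $a$ is
\[
m_a(\pi,U)\equiv\int f_Y(U,w,a,\pi,\epsilon)\,dQ_a(w,\epsilon\mid U).
\]
Let $G$ be the law of $U$ reweighted in proportion to $1/Z(U)$. Our target is
\begin{equation}\label{e:target}
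\psi_a(\pi)\equiv\int m_a(\pi,u)\,dG(u).
\end{equation}
Neither $G$ nor $Q_a$ depends on $\pi$. The \emph{spillover effect}
\[
\psi_a(\pi)-\psi_a(\pi')
=\int E\big(Y^{a,\pi}-Y^{a,\pi'}\mid A=a,U=u\big)\,dG(u)
\]
therefore compares the same subjects in the same environments under two
proportions.

In $\Mex$, $G$ is the population law of $U$, so all groups have equal weight. If
exposure is also randomized within groups, then $\psi_a(\pi)=E(Y^{a,\pi})$. In
$\M$, the weights are strictly positive but need not be equal. When groups can be
empty, $G$ is the law of $U$ given $N=0$, although empty groups need not be
observed. In all cases the spillover effect is zero if there is no interference,
and it has the sign of the environment-specific effects if these share a sign.

\section{Nonparametric Identification}

Fix $a$ and a rational proportion $\pi=k_1/b$ in lowest terms. Put $k_0=b-k_1$,
and assume $k_a\ge1$, so that a group with this proportion contains a subject with
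exposure $a$. We abbreviate $\psi=\psi_a(\pi)$ and $m=m_a(\pi,U)$. A group is in
\emph{cell} $r$ if its composition is $(rk_0,rk_1)$, that is, if $N=rb$ and
$\bar A=\pi$. Let $\cR$ be the set of $r\ge1$ for which cell $r$ has positive
probability, and define
\[
\mu_r\equiv E(\bar Y_a\mid N=rb,\ \bar A=\pi),\qquad r\in\cR.
\]

Let $x(U)\equiv\lambda_0(U)^{k_0}\lambda_1(U)^{k_1}/x^*$, where $x^*$ is any
constant that makes $x\le1$. By \eqref{e:comp} and Bayes' rule, the law of $U$ in
cell $r$ is proportional to $x^r\,dG$. By Assumptions \ref{a:out} and \ref{a:sub},
the mean of $\bar Y_a$ given $U$ and the cell is $m$. Hence
\begin{equation}\label{e:key}
\mu_r=\frac{\int m\,x^r\,dG}{\int x^r\,dG}.
\end{equation}
At $r=0$ the right side is $\psi$. The question is whether this value is
determined by the values on $\cR$, although $G$, $m$ and $x$ are all unknown.

\begin{theorem}\label{t:id}
(i) Suppose that Assumptions \ref{a:out}--\ref{a:comp} hold and that
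\begin{equation}\label{e:muntz}
\sum_{r\in\cR}1/r=\infty .
\end{equation}
Then $\psi$ is identified. Specifically, there are bounded analytic functions $M$
and $D$ on $\{\mathrm{Re}\,z>0\}$, with $D>0$ on the positive axis, such that
$M(r)/D(r)=\mu_r$ for all $r\in\cR$. For every such pair,
\[
\psi=\lim_{z\downarrow0}M(z)/D(z).
\]
(ii) For every law of the composition that violates \eqref{e:muntz}, there are two
elements of $\M$ with that law, the same observed data distribution, and different
values of $\psi$. The same holds in $\Mex$ for every law of $N$ that violates
\eqref{e:muntz}.
\end{theorem}

The theorems are proved in Appendix B. In $\Mex$, if every multiple of $b$ is a
possible size, the identifying functional has the closed form
\[
\psi=\lim_{L\to\infty}\sum_{r=1}^L(-1)^{r+1}\binom Lr\binom{rb}{rk_1}^{-1}
E\{I(\bar A=\pi)\bar Y_a\mid N=rb\}.
\]
Indeed, with $x^*=1$ the sum equals $\int m\{1-(1-x)^L\}\,dG$.

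Theorem \ref{t:id} makes no use of covariates. Direct and overall effects change a
subject's own exposure, so they require control of confounding within groups.
They still require none between groups.

\begin{theorem}\label{t:overall}
Suppose that Assumptions \ref{a:out}--\ref{a:comp} and \eqref{e:muntz} hold. Suppose
also that $W$ takes finitely many values, each having positive probability under
$Q_0(\cdot\mid U)$ and $Q_1(\cdot\mid U)$, and that these two laws give the same
conditional law of $\varepsilon$ given $W$. Then
\[
\bar Q(w,a,\pi)\equiv\int E(Y^{a,\pi}\mid W=w,U=u)\,dG(u)
\]
is identified for every $w$.
\end{theorem}

Consider $n$ subjects with covariates $w^n$, placed in an environment drawn from
$G$ and assigned exposures by an intervention $g^*$. Their expected mean outcome is
\[
\frac1n\sum_{i=1}^n\sum_{a^n}\bar Q(w_i,a_i,\bar a)\,g^*(a^n\mid w^n).
\]
This is the overall effect parameter of \citet{miles}, averaged over environments.
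By Theorem \ref{t:overall} it is identified whenever \eqref{e:muntz} holds at each
proportion that $g^*$ can produce. The intervention need not preserve the number
exposed.

In many studies, sizes are bounded and \eqref{e:muntz} fails. To describe what is
lost, we quantify overlap. For $0<x_0<1$, let $\M(x_0)$ be the submodel of $\M$ in
which $x^*$ can be chosen so that $x_0\le x(U)\le1$. For $0<p_-<p_+<1$, let
$\Mex(p_-,p_+)$ be the submodel of $\Mex$ in which $p_-\le p(U)\le p_+$. In the
latter model we take $x^*$ to be the maximum of $p^{k_1}(1-p)^{k_0}$ over
$[p_-,p_+]$, and $x_0$ to be the ratio of its minimum to its maximum. For a
finitely supported real sequence $c=(c_r)_{r\ge1}$ and $0<y<1$, define
\[
F_c(v)\equiv1-\sum_rc_rv^r,\qquad
B_y(c)\equiv\max_{y\le v\le1}|F_c(v)|,\qquad
e(y)\equiv\inf_{\mathrm{supp}(c)\subset\cR}B_y(c).
\]

\begin{theorem}\label{t:bounds}
Let $\Delta$ be the supremum of the difference between the values of $\psi$ at two
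model elements with the same observed data distribution.
\begin{itemize}
\item[(i)] In $\Mex(p_-,p_+)$, for any fixed law of $N$, $\Delta=e(x_0)$.
\item[(ii)] In $\M(x_0)$, for any fixed law of the composition,
$e(x_0^2)/96\le\Delta\le e(x_0^2)$.
\end{itemize}
If $\cR=\{1,\ldots,L\}$, and $T_L$ is the Chebyshev polynomial of degree $L$, then
\[
e(y)=1\Big/T_L\!\left(\frac{1+y}{1-y}\right)
\le2\left(\frac{1-\sqrt y}{1+\sqrt y}\right)^{L}.
\]
\end{theorem}

If all groups have the same size $rb$, then $e(y)=(1-y^r)/(1+y^r)$, which is close
to one for large groups. The usual pessimism about confounded groups is then
justified. With sizes $b,2b,\ldots,Lb$, the width decreases exponentially in $L$.

\section{Estimation \& Inference}

We treat the two models in parallel, taking the overlap bound as known.
\begin{itemize}
\item In $\Mex(p_-,p_+)$, we condition on the sizes of the $J$ groups. Let $J_r$
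be the number of groups of size $rb$, and let
$\beta_r\equiv\binom{rb}{rk_1}(x^*)^r\le1$. Set $y=x_0$ and $\gamma_r=J_r\beta_r$.
\item In $\M(x_0)$, we condition on the compositions of the $J$ groups. Set
$y=x_0^2$, and let $\gamma_r$ be the number of groups in cell $r$.
\end{itemize}
In either case, consider the finite-dimensional convex program
\begin{equation}\label{e:program}
\cE\equiv\min_c\{B_y(c)+\Sigma(c)\},\qquad
\Sigma(c)\equiv\Big(\sum_rc_r^2/\gamma_r\Big)^{1/2},
\end{equation}
where $c$ is supported on $\{r:\gamma_r>0\}$. Fix a minimizer $c$, and write
$B=B_y(c)$ and $\Sigma=\Sigma(c)$.

In $\Mex(p_-,p_+)$, our estimator is linear in the outcomes:
\begin{equation}\label{e:linear}
\hat\psi\equiv\frac12+\sum_r\frac{c_r}{\gamma_r}
\sum_{j\text{ in cell }r}\Big(\bar Y_{a,j}-\frac12\Big).
\end{equation}
The corresponding confidence interval is $\hat\psi\pm(B+\alpha^{-1/2}\Sigma)/2$.

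In $\M(x_0)$, the cell frequencies do not reveal the denominator of \eqref{e:key},
so we use a minimum distance estimator. Call $(\tilde G,\tilde m)$ a
\emph{candidate} if $\tilde G$ is a probability law on $[x_0,1]$ and $\tilde m$
maps $[x_0,1]$ to $[0,1]$. A candidate has cell means $\tilde\mu_r$, given by
\eqref{e:key}, and target $\tilde\psi=\int\tilde m\,d\tilde G$. The truth
corresponds to the candidate formed by the law of $x$ and the regression of $m$ on
$x$, both under $G$. Let $\hat\mu_r$ be the sample mean of $\bar Y_a$ in cell $r$,
and define the seminorm
\[
\|d\|_c\equiv\max_{\ell\ge1}\Big|\sum_{r\le\ell}c_rd_r\Big|.
\]
We let $\hat\psi$ be the smallest $\tilde\psi$ among the candidates that minimize
$\|\hat\mu-\tilde\mu\|_c$. The confidence interval is the smallest interval
containing $\tilde\psi$ for every candidate with
$\|\hat\mu-\tilde\mu\|_c\le\Sigma\{\log(2/\alpha)/2\}^{1/2}$.

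\begin{theorem}\label{t:minimax}
In either model, for every $J$ and every value of the conditioning variables,
\[
\frac{\cE}{400}\ \le\ \inf_{\check\psi}\,\sup E|\check\psi-\psi|
\ \le\ \sup\{E(\hat\psi-\psi)^2\}^{1/2}\ \le\ 2\cE,
\]
where the infimum is over all estimators and the suprema are over the model. In
$\Mex(p_-,p_+)$, the constants $1/400$ and $2$ can be replaced by $1/16$ and $1/2$.

For $0<\alpha<1/4$, the intervals above have coverage at least $1-\alpha$ and length
at most $2\alpha^{-1/2}\cE$. Every interval with this coverage throughout the
model has worst-case expected length at least $(1-4\alpha)\cE/200$.
\end{theorem}

The lower bounds change the outcomes only at the proportion $\pi$. Consequently,
the minimax risk for the spillover effect $\psi_a(\pi)-\psi_a(\pi')$ in
$\Mex(p_-,p_+)$ has the order of the larger of the two values of $\cE$. In
$\M(x_0)$ there is also a valid interval that is easier to compute. A bound on
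$\tilde\mu_r$ is a linear constraint on the measures $\tilde m\,d\tilde G$ and
$(1-\tilde m)\,d\tilde G$, so any simultaneous confidence band for the cell means
yields an interval for $\psi$ by linear programming.

We now let $J$ grow. Define $\rho_r\equiv E(\gamma_r)/J$. In $\M(x_0)$, this is the
probability of cell $r$. In $\Mex(p_-,p_+)$, it is $\beta_r\Pr(N=rb)$, and
Stirling's formula gives $\beta_r\asymp r^{-1/2}$ when $p_-\le\pi\le p_+$. For
$R\ge1$, let $\omega_R$ be the probability that planar Brownian motion started at
zero reaches the circle $|z|=R$ before the segment $[y,1]$. Put $\omega_\infty=0$.
We show in Lemma \ref{l:ext} that
\begin{equation}\label{e:omega}
\omega\equiv\omega_1=\frac{\arctan\sqrt y}{\arctan1}\in(0,1).
\end{equation}

\begin{theorem}\label{t:rate}
In either model, the following hold.
\begin{itemize}
\item[(i)] For every sample, $\cE\ge J^{-\omega/2}/2$. Moreover, $\cE\to0$ almost
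surely if and only if \eqref{e:muntz} holds.
\item[(ii)] If $\rho_r\asymp r^{-s}$ uniformly in $r\ge1$, for some $s>1$, then the
ratio of $\cE$ to
\[
\left\{\frac{(\log J)^s}{J}\right\}^{\omega/2}
\]
is bounded away from zero and infinity in probability.
\item[(iii)] If $\rho_r^{1/r}\to R^{-2}$ for some $R\in[1,\infty]$, then
$\cE=J^{-\omega_R/2+o_p(1)}$.
\end{itemize}
\end{theorem}

\citet{miles} distinguish causal identification from consistent estimability.
Under an overlap bound, the two coincide here. The parametric rate is never
attained uniformly, but $\omega/2$ approaches $1/2$ as overlap improves. Part (iii)
gives a polynomial rate for exogenous negative binomial sizes, and a rate slower
than any polynomial for Poisson sizes. It also allows finitely many cells to be
missing. The absence of the smallest groups therefore does not change the
exponent, although it can greatly increase $\cE$ at a given $J$.

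\section{Numerical Illustration}

Table \ref{tab} evaluates Theorems \ref{t:bounds} and \ref{t:rate} at $\pi=1/2$.
The three values of $x_0$ correspond in $\Mex$ to group propensities in
$[0.3,0.7]$, $[0.2,0.8]$ and $[0.1,0.9]$.

\begin{table}[ht]
\centering
\caption{The width $e(y)$ for three sets of available sizes, and the rate exponent
for polynomial tails. The width is exact in $\Mex$ and an upper bound in $\M$.}
\label{tab}
\begin{tabular}{llcccc}
\hline\hline
Model&$x_0$&Size 2&Sizes 2, 4&Sizes 2, 4, 6&$\omega/2$\\
\hline
$\Mex$&0.84&0.087&0.0038&0.0002&0.47\\
      &0.64&0.220&0.0247&0.0027&0.43\\
      &0.36&0.471&0.1245&0.0312&0.34\\
\hline
$\M$  &0.84&0.173&0.0151&0.0013&0.44\\
      &0.64&0.419&0.0961&0.0212&0.36\\
      &0.36&0.771&0.4222&0.2062&0.22\\
\hline
\end{tabular}
\end{table}

In the second row, the unmeasured environment may change the odds of exposure by a
factor of sixteen, and its effect on outcomes is unrestricted. Groups of sizes two
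and four nevertheless confine $\psi$ to an interval of width $0.025$. The
Chebyshev coefficients are $c_1\approx2.499$ and $c_2\approx-1.524$. With 5000
groups of each size, the estimator \eqref{e:linear} with these coefficients has
bias at most $0.013$ and standard deviation at most $0.031$.

\section{Discussion}

In this paper, we have shown that dependence on the proportion exposed does more
than reduce the number of counterfactuals. Together with a sampling model for
group composition, it separates spillover from unmeasured confounding. We have
characterized when this separation is possible and how accurately it can be
carried out.

The approach has several limitations. It needs many groups, and in practice it
needs small ones. It is suited to households, wards or clinic sessions, and not to
a few large clinics. It needs the response to the proportion to be the same at all
sizes. Appendix A shows that an additive effect of size is harmless and that small
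violations cause small errors, but that identification can fail entirely if
outcomes depend on the number exposed. Assumption \ref{a:sub} excludes groups whose
members are chosen with regard to one another's characteristics, beyond what their
common environment explains. When size is confounded, the target weights
environments by $1/Z$, which under Poisson arrivals favors those that tend to
produce small groups. Finally, we have treated each proportion separately and taken
the overlap bound as known. We have not determined the gain from assuming
smoothness in $\pi$, or the cost of adapting to unknown overlap.

\appendix

\section{Departures from the outcome model}

\emph{An additive effect of size.} Suppose that an arbitrary term $s(N,A_i)$ is added
to $Y_i$. At a size $n$ for which both $\pi$ and $\pi'$ occur, this term cancels
from the difference of the two cell means. By \eqref{e:key}, the difference is
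$M(n/b)/D(n/b)-M'(n/b')/D'(n/b')$, where primes refer to $\pi'$. As a function of
$n$, this is again a ratio of bounded analytic functions. The proof of Theorem
\ref{t:id}(i) then identifies $\psi_a(\pi)-\psi_a(\pi')$, provided that
$\sum1/n=\infty$ over these sizes.

\emph{The proportion of others exposed.} Suppose that $f_Y$ depends on the
proportion exposed among the other $N-1$ subjects. Redefine cell $r$ by adding one
subject with exposure $a$. Then \eqref{e:key} holds with $G$ reweighted in
proportion to $\lambda_a$. This weight does not depend on $\pi$, so Theorem
\ref{t:id}(i) again identifies a causal dose-response curve.

\emph{Small violations.} Suppose that all cells occur, and that the observed cell
means differ from \eqref{e:key} by at most $\delta<1/2$. By Lemma \ref{l:stab}, two
candidates compatible with them have targets differing by at most
$B_y(c)+2\delta\sum_r|c_r|$, where $y=x_0^2$. Take the function in \eqref{e:dil}
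with $t=1/\delta$ and $R'=1+1/\log t$, and pass to the limit in its Taylor
polynomials. Then $B_y(c)=O(t^{-\omega})$. Parseval's identity and the
Cauchy--Schwarz inequality give $\sum_r|c_r|=O\{t^{1-\omega}(\log t)^{1/2}\}$. Thus
$\psi$ is determined to within $O[\delta^{\omega}\{\log(1/\delta)\}^{1/2}]$.

\emph{The number exposed.} Take Poisson arrivals with $\lambda_0=1$ and $\lambda_1$
uniform on $\{1,2\}$. If $Y_i=I(\lambda_1=2)$ for all $i$, there is no interference.
Now let $\kappa(n_1)\equiv\Pr(\lambda_1=2\mid N_1=n_1)$, which is strictly
increasing, and set $Y_i=I\{\xi\le\kappa(N_1)\}$ for an independent group-level
uniform variable $\xi$. The observed data distribution is unchanged, but every
additional exposure now raises the mean outcome. Hence the proportion in Assumption
\ref{a:out} cannot be replaced by the count.

\section{Proofs}

For a finite signed measure $\nu$ on a subinterval of $(0,1]$, write $\|\nu\|$ for
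its total variation norm and $\nu_r\equiv\int v^r\,d\nu(v)$ for $r\ge0$. We use
$*$ for multiplicative convolution, so that $(\nu*\eta)_r=\nu_r\eta_r$ and
$\|\nu*\eta\|\le\|\nu\|\|\eta\|$. The point mass at $v$ is $\delta_v$. The squared
Hellinger distance between discrete laws is $H^2=\sum(\sqrt P-\sqrt{P'})^2$. It is
subadditive over independent observations, and total variation distance is at most
$H$.

\begin{lemma}\label{l:stab}
For any two candidates $(G,m)$ and $(\tilde G,\tilde m)$, and any finitely supported
$c$,
\[
|\psi-\tilde\psi|\le B_{x_0^2}(c)+\|\mu-\tilde\mu\|_c .
\]
\end{lemma}

\begin{proof}
Let $d_r=G_r\tilde G_r$, the product of the $r$th moments. By \eqref{e:key},
\[
\iint\{m(v)-\tilde m(v')\}(vv')^r\,dG(v)\,d\tilde G(v')=d_r(\mu_r-\tilde\mu_r).
\]
Since $1=F_c(vv')+\sum_rc_r(vv')^r$, it follows that
\[
\psi-\tilde\psi=\iint\{m(v)-\tilde m(v')\}F_c(vv')\,dG(v)\,d\tilde G(v')
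+\sum_rd_rc_r(\mu_r-\tilde\mu_r).
\]
The first term is at most $B_{x_0^2}(c)$ in absolute value, because
$vv'\in[x_0^2,1]$. We have $1\ge d_1\ge d_2\ge\cdots\ge0$, so summation by parts
bounds the second by $\|\mu-\tilde\mu\|_c$.
\end{proof}

\begin{lemma}\label{l:dual}
There is a signed measure $\nu$ on $[y,1]$ with $\|\nu\|\le1$, $\nu_0=e(y)$ and
$\nu_r=0$ for all $r\in\cR$. There is also one with $\|\nu\|\le1$, $\nu_0=\cE$ and
$\sum_r\gamma_r\nu_r^2\le1$.
\end{lemma}

\begin{proof}
The number $e(y)$ is the distance in $C[y,1]$ from the constant $1$ to the span of
$\{v^r:r\in\cR\}$. The Hahn--Banach and Riesz theorems give the first measure.

For the second, give the direct sum of $C[y,1]$ and Euclidean space the sum of the
two norms. Then $\cE$ is the distance from $(1,0)$ to the subspace of pairs
$\{\sum_rc_rv^r,(c_r/\sqrt{\gamma_r})_r\}$. So there is a functional $(\nu,\theta)$
that vanishes on this subspace and has $\|\nu\|\le1$, $\sum_r\theta_r^2\le1$ and
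$\nu_0=\cE$. Vanishing on the subspace means that $\sqrt{\gamma_r}\,\nu_r=-\theta_r$.
\end{proof}

The next two lemmas turn such measures into pairs of model elements. In both, there
are no covariates or individual characteristics, and $U=(X,S,\xi)$. Here $x(U)=X$,
and $\xi$ is uniform on $[0,1]$ and independent of $(X,S)$ under $G$. For a
specified function $\theta$, we set $f_Y=I\{\xi\le\theta(S)\}$ at exposure $a$ and
proportion $\pi$, and $f_Y=0$ otherwise. Apart from its composition, a group in one
of our cells then reveals a single binary variable, and any other group reveals
nothing.

\begin{lemma}\label{l:A}
Fix a law of $N$, and a signed measure $\nu$ on $[x_0,1]$ with $\|\nu\|\le1$ and
$\nu_0\ge0$. There are two elements of $\Mex(p_-,p_+)$ with this law of $N$ whose
targets differ by $\nu_0$. They give the same distribution to a group of a given
size unless that size is $rb$ with $\nu_r\ne0$. If $\|\nu\|\le1/2$, then
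$H^2\le4\beta_r\nu_r^2$ for a group of size $rb$.
\end{lemma}

\begin{proof}
Write $\nu=\nu^+-\nu^-$ for the Jordan decomposition. In both elements, give $(X,S)$
the law $\nu^+\otimes\delta_1+\nu^-\otimes\delta_{-1}+(1-\|\nu\|)\delta_{(1,0)}$.
Let $p(U)$ be the smallest $p\in[p_-,p_+]$ with $p^{k_1}(1-p)^{k_0}=x^*X$. The two
elements use $\theta(S)=(1\pm S)/2$, so their targets are $(1\pm\nu_0)/2$.

Let $D_r=E(X^r)$. A group of size $rb$ falls in cell $r$ and has outcome one with
probability $\beta_r(D_r\pm\nu_r)/2$. It falls in cell $r$ and has outcome zero
with probability $\beta_r(D_r\mp\nu_r)/2$. All other probabilities agree. Hence
\[
H^2=\beta_r\big(\sqrt{D_r+\nu_r}-\sqrt{D_r-\nu_r}\big)^2\le2\beta_r\nu_r^2/D_r .
\]
Finally, $D_r\ge1-\|\nu\|$ because of the atom at $X=1$.
\end{proof}

\begin{lemma}\label{l:B}
Fix a law $q$ of the composition, and a signed measure $\nu$ on $[x_0^2,1]$ with
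$\|\nu\|\le1/8$ and $\nu_0\ge0$. There are two elements of $\M(x_0)$ with composition
law $q$ whose targets differ by at least $\nu_0/12$. Given the composition, they have
$H^2\le\nu_r^2/2$ for a group in cell $r$, and $H^2=0$ for any other group.
\end{lemma}

\begin{proof}
We first express $\nu$ as a difference of convolutions of nonnegative measures on
$[x_0,1]$. For a signed measure $\eta$ on $[x_0^2,1]$, let $\sigma$ be its
restriction to $[x_0,1]$. Let $-\tau$ be the image of its restriction to
$[x_0^2,x_0)$ under $v\mapsto v/x_0$. Then $\sigma$ and $\tau$ are measures on
$[x_0,1]$ that depend linearly on $\eta$, and
\[
\eta=\sigma-\delta_{x_0}*\tau,\qquad\|\sigma\|+\|\tau\|=\|\eta\|.
\]
Consider the map $\eta\mapsto\nu-\sigma*|\tau|+|\sigma|*\tau$ on the ball
$\|\eta\|\le1/4$. Its values have norm at most $1/8+2\|\sigma\|\|\tau\|\le1/4$. For
two points of the ball,
\[
\big\|\sigma*|\tau|-\sigma'*|\tau'|\big\|
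\le\|\sigma-\sigma'\|\|\tau\|+\|\sigma'\|\|\tau-\tau'\|\le\|\eta-\eta'\|/4,
\]
and likewise for the other convolution. The map is therefore a contraction. At its
fixed point, define the nonnegative measures
\[
\Lambda=\delta_{x_0}+|\sigma|,\qquad\Gamma=\delta_1+|\tau|,\qquad
\tilde\Lambda=\Lambda+\sigma,\qquad\tilde\Gamma=\Gamma+\tau .
\]
They satisfy
\[
\tilde\Lambda*\Gamma-\Lambda*\tilde\Gamma=\sigma*\Gamma-\Lambda*\tau
=\eta+\sigma*|\tau|-|\sigma|*\tau=\nu .
\]

Under $G$, let the law of $(X,S)$ be proportional to
$\Lambda\otimes\delta_1+\Gamma\otimes\delta_0$. Take $\theta(S)=1/4+S/2$,
$\lambda_a=X^{1/k_a}$ and $\lambda_{1-a}=1$. Define
\[
h(n_0,n_1)=q(n_0,n_1)\Big/\int\lambda_0^{n_0}\lambda_1^{n_1}\,dG,\qquad
Z=\sum_{n_0,n_1}h(n_0,n_1)\lambda_0^{n_0}\lambda_1^{n_1}.
\]
Then $Z>0$ and $\int Z\,dG=1$. Giving $U$ the law $Z\,dG$ defines an element of
$\M(x_0)$ whose composition law is $q$ and whose reweighted law is $G$. Define a
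second element in the same way from $\tilde\Lambda$ and $\tilde\Gamma$.

By \eqref{e:key}, with $r=0$ corresponding to the targets,
\[
\tilde\mu_r-\mu_r
=\frac12\left(\frac{\tilde\Lambda_r}{\tilde\Lambda_r+\tilde\Gamma_r}
-\frac{\Lambda_r}{\Lambda_r+\Gamma_r}\right)
=\frac{\nu_r}{2(\Lambda_r+\Gamma_r)(\tilde\Lambda_r+\tilde\Gamma_r)} .
\]
The two factors in parentheses lie in $[1,9/4]$ and $[1,5/2]$, since
$\Gamma,\tilde\Gamma\ge\delta_1$ and $\|\eta\|\le1/4$. Thus
$\tilde\psi-\psi\ge\nu_0/12$ and $|\tilde\mu_r-\mu_r|\le|\nu_r|/2$. The outcome in
cell $r$ is Bernoulli with mean in $[1/4,3/4]$, so
$H^2\le2(\tilde\mu_r-\mu_r)^2\le\nu_r^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:id}]
(i) Let $M_0(z)=\int m\,x^z\,dG$ and $D_0(z)=\int x^z\,dG$. Since $0<x\le1$, both
are analytic and bounded by one on the right half-plane, and $D_0>0$ on the positive
axis. By \eqref{e:key}, they form a pair of the stated kind. By dominated
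convergence, $M_0(z)/D_0(z)\to\psi$ as $z\downarrow0$.

For any other such pair, $MD_0-M_0D$ is bounded and analytic, and vanishes on $\cR$.
The zeros $z_j$ of a bounded analytic function on the right half-plane satisfy
$\sum_j\mathrm{Re}(z_j)/(1+|z_j|^2)<\infty$ unless the function is identically zero.
This is Blaschke's condition \citep[Theorem 15.23]{rudin}, transferred from the disc.
By \eqref{e:muntz}, $MD_0=M_0D$ everywhere, so the two ratios have the same limit.

(ii) We use the following inequality of \citet{borwein}. If
$\sum_{r\in\cR}1/r<\infty$ and $0<y<1$, there is a finite $C$ such that
$\max_{[0,y]}|F|\le C\max_{[y,1]}|F|$ for every $F$ in the span of $1$ and
$\{v^r:r\in\cR\}$. Since $F_c(0)=1$, this gives $e(y)\ge1/C>0$. Let $\nu$ be the
first measure in Lemma \ref{l:dual}. Apply Lemma \ref{l:A} to $\nu$ with $y=x_0$,
and Lemma \ref{l:B} to $\nu/8$ with $y=x_0^2$. Each gives two elements with the same
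observed data distribution and different targets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:overall}]
Define $V_1(U)=\Pr(W=w\mid A=a,U)$ and $V_2(U)=E\{I(W=w)Y^{a,\pi}\mid A=a,U\}$. Fix
integers $d_1,d_2\ge0$. A group in a cell $r\ge d_1+d_2$ has at least $d_1+d_2$
subjects with exposure $a$. Form the product of $I(W_i=w)$ over the first $d_1$ of
them and $I(W_i=w)Y_i$ over the next $d_2$. By Assumptions \ref{a:out} and
\ref{a:sub}, its mean given $U$ and the cell is $V_1^{d_1}V_2^{d_2}$. So
\eqref{e:key} holds with this product in place of $\bar Y_a$ and with
$V_1^{d_1}V_2^{d_2}$ in place of $m$.

Removing finitely many cells preserves \eqref{e:muntz}. The proof of Theorem
\ref{t:id}(i) therefore identifies every mixed moment of $(V_1,V_2)$ under $G$. The
pair is bounded, so its law is identified. The additional hypotheses give $V_1>0$ and
$V_2/V_1=E(Y^{a,\pi}\mid W=w,U)$. Hence $\bar Q(w,a,\pi)=\int(V_2/V_1)\,dG$ is
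identified.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bounds}]
In $\Mex(p_-,p_+)$ we have $\Pr(\bar A=\pi\mid N=rb,U)=\beta_rx^r$. For $c$
supported on $\cR$, it follows that
\begin{equation}\label{e:bias}
\frac12+\sum_r\frac{c_r}{\beta_r}
E\Big\{I(\bar A=\pi)\Big(\bar Y_a-\frac12\Big)\,\Big|\,N=rb\Big\}
=\psi-\int F_c(x)\Big(m-\frac12\Big)dG .
\end{equation}
The left side is a functional of the observed data distribution, and the last integral
is at most $B_{x_0}(c)/2$ in absolute value. Hence $\Delta\le e(x_0)$. In $\M(x_0)$,
Lemma \ref{l:stab} gives $\Delta\le e(x_0^2)$. The lower bounds follow by applying
Lemma \ref{l:A} to $\nu$ and Lemma \ref{l:B} to $\nu/8$, where $\nu$ is the first
measure in Lemma \ref{l:dual}.

Among polynomials of degree at most $L$ that are bounded by one on $[-1,1]$, $T_L$ has
the largest value at any point greater than one. The change of variable
$v\mapsto(1+y-2v)/(1-y)$ then gives the formula for $e(y)$. The final inequality
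follows from $T_L(v)\ge(v+\sqrt{v^2-1})^L/2$ for $v\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:minimax}]
In $\Mex(p_-,p_+)$, the bias of \eqref{e:linear} is at most $B/2$ by \eqref{e:bias}.
A group of size $rb$ falls in cell $r$ with probability at most $\beta_r$, so the
variance is at most $\sum_r(c_r/\gamma_r)^2J_r\beta_r/4=\Sigma^2/4$. The root mean
squared error is thus at most $\cE/2$. Chebyshev's inequality gives the coverage of
the interval, whose length is at most $\alpha^{-1/2}\cE$.

In $\M(x_0)$, identify a candidate with the pair of measures $\tilde m\,d\tilde G$
and $(1-\tilde m)\,d\tilde G$. These pairs form a weakly compact set on which
$\tilde\psi$ and each $\tilde\mu_r$ are continuous, so $\hat\psi$ is well defined.
Since the truth is a candidate, Lemma \ref{l:stab} gives
\[
|\hat\psi-\psi|\le B+2\|\hat\mu-\mu\|_c .
\]
Order the groups by cell. Then $\|\hat\mu-\mu\|_c$ is at most the largest absolute
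partial sum of the independent centered variables $c_r(\bar Y_{a,j}-\mu_r)/\gamma_r$.
These lie in intervals whose squared lengths sum to $\Sigma^2$. Doob's inequality
gives $E\|\hat\mu-\mu\|_c^2\le\Sigma^2$, so the root mean squared error is at most
$B+2\Sigma\le2\cE$. The maximal form of the inequality of \citet{hoeffding} gives
$\Pr(\|\hat\mu-\mu\|_c>t\Sigma)\le2e^{-2t^2}$, and hence the coverage. By Lemma
\ref{l:stab}, the interval has length at most
$B+\Sigma\{2\log(2/\alpha)\}^{1/2}\le2\alpha^{-1/2}\cE$.

For the lower bounds, let $\nu$ be the second measure in Lemma \ref{l:dual}. Apply
Lemma \ref{l:A} to $\nu/4$, or Lemma \ref{l:B} to $\nu/8$, using any law of the size
or composition that gives the observed values positive probability. In both cases
the whole sample has $H^2\le1/4$, so the two conditional distributions are within
$1/2$ in total variation. The targets differ by some $d$, with $d=\cE/4$ in the first
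case and $d\ge\cE/96$ in the second. The two expected absolute errors of any estimator
sum to at least $d/2$, so one of them is at least $d/4$. Under either distribution, a
valid interval contains both targets with probability at least $1/2-2\alpha$. Its
expected length is therefore at least $(1-4\alpha)d/2$.
\end{proof}

It remains to evaluate \eqref{e:program}. Let $\Omega_R=\{|z|<R\}\setminus[y,1]$.
Let $u_R(z)$ be the harmonic measure of the circle $|z|=R$ in $\Omega_R$ seen from
$z$, extended by zero on the segment, so that $\omega_R=u_R(0)$. We use two standard
facts \citep[Section 4.3]{ransford}. First, for a polynomial $F$, $\log|F(z)|$ is at
most the integral of $\log|F|$ over the boundary against harmonic measure. In
particular,
\begin{equation}\label{e:two}
|F(z)|\le\Big(\max_{[y,1]}|F|\Big)^{1-u_R(z)}\Big(\max_{|z'|=R}|F(z')|\Big)^{u_R(z)}.
\end{equation}
Second, enlarging a domain can only increase the harmonic measure of a set common to
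both boundaries. On the unit circle, harmonic measure in $\Omega_1$ from zero is
therefore dominated by normalized arc length.

\begin{lemma}\label{l:ext}
Formula \eqref{e:omega} holds, $\omega_R\log R$ is nondecreasing on $(1,\infty)$, and
$\omega_R\to0$ as $R\to\infty$. For every $R\in[1,\infty)$ and $t\ge1$, there is a
function $F$, analytic on $|z|<R$ with real Taylor coefficients, such that
\[
F(0)=1,\qquad|F(z)|\le C\,t^{u_R(z)-\omega_R}.
\]
Here $C$ depends only on $R$ and $y$, and $C=2$ if $R=1$.
\end{lemma}

\begin{proof}
Let $R=1$. The map $\phi(z)=(z-y)/(1-yz)$ sends $\Omega_1$ onto the unit disc slit
along $[0,1)$. A square root sends this onto the upper half-disc. So
$\chi=\mathrm{artanh}\sqrt\phi$ maps $\Omega_1$ onto the strip
$0<\mathrm{Im}\,\chi<\arctan1$, with the segment going to the lower edge and the
circle to the upper edge. Hence $u_1=\mathrm{Im}\,\chi/\arctan1$. Since
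$\chi(0)=i\arctan\sqrt y$, we obtain \eqref{e:omega}. Put $\ell=\log t/\arctan1$. The
function $\cos(\ell\chi)$ is even in $\sqrt\phi$, so it is analytic on the whole disc,
and it is real on the real axis. Its modulus is at most
$\exp(\ell\,\mathrm{Im}\,\chi)=t^{u_1}$, and its value at zero is
$\cosh(\ell\arctan\sqrt y)\ge t^\omega/2$. Dividing by this value gives $F$.

Let $R>1$. There is a conformal map $\Phi$ of $\Omega_R$ onto an annulus
$1<|w|<\varrho$, with the segment corresponding to the inner circle. It is unique up
to rotation, so it can be chosen to satisfy $\Phi(\bar z)=\overline{\Phi(z)}$. We have
$|\Phi|=\varrho^{u_R}$. The imaginary part of $\zeta=(\Phi+1/\Phi)/2$ tends to zero at
every point of $(-R,R)$. By Schwarz reflection, $\zeta$ extends analytically to the
disc, and $|\zeta|\le1$ on the segment. The function
$T_d(\zeta)=(\Phi^d+\Phi^{-d})/2$ has modulus at most $\varrho^{du_R}$. Since $\Phi(0)$
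is real, its modulus at zero is at least $\varrho^{d\omega_R}/2$. Take
$d=\lceil\log t/\log\varrho\rceil$ and divide by the value at zero. This gives $F$,
with $C=2\varrho$.

For $1<R<R'$, comparison with the annulus $1<|z|<R'$ gives $u_{R'}\ge\log R/\log R'$
on $|z|=R$. By the maximum principle, $\omega_{R'}\ge\omega_R\log R/\log R'$. Finally,
$\omega_R\to0$ because planar Brownian motion hits a segment almost surely.
\end{proof}

We also need a dilated form of the case $R=1$. Given $R'>1$, apply that case with
$y/R'$ in place of $y$, and replace $z$ by $z/R'$. This gives a function $F$, analytic
on $|z|<R'$ with $F(0)=1$, such that
\begin{equation}\label{e:dil}
|F(z)|\le2\,t^{u(z)-w},\qquad w=u(0)=\frac{\arctan\sqrt{y/R'}}{\arctan1}
=\omega+O(R'-1).
\end{equation}
Here $u$ is continuous, takes values in $[0,1]$, and vanishes on $[y,1]$.

\begin{proof}[Proof of Theorem \ref{t:rate}]
In both models, $\sum_r\gamma_r\le J$ and $\mathrm{Var}(\gamma_r)\le J\rho_r$. In
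particular,
\begin{equation}\label{e:counts}
\Pr(\gamma_r<J\rho_r/2)\le4/(J\rho_r),\qquad
\max_r|\gamma_r-J\rho_r|=O_p(J^{1/2}).
\end{equation}
In the lower bounds, $c$ denotes the minimizer of \eqref{e:program}.

\emph{Part (i).} The Cauchy--Schwarz inequality gives $\sum_r|c_r|\le\sqrt J\,\Sigma$.
Evaluating $F_c$ at one gives $1\le B+\sqrt J\,\Sigma\le\sqrt J\,\cE$. So
$|F_c|\le2\sqrt J\,\cE$ on the unit circle, and \eqref{e:two} yields
\begin{equation}\label{e:inside}
|F_c(z)|\le\cE\,(2\sqrt J)^{u_1(z)}.
\end{equation}
Setting $z=0$ proves the first claim.

Almost surely, $\gamma_r\to\infty$ for each $r\in\cR$ and $\gamma_r=0$ for all other
$r$. Hence $\cE\to e(y)$. We saw in the proof of Theorem \ref{t:id}(ii) that $e(y)>0$
if \eqref{e:muntz} fails. If it holds, then $e(y)=0$ by Theorem \ref{t:id}(i) and the
lower bounds in Theorem \ref{t:bounds}.

\emph{Part (ii), lower bound.} Let $\bar u<1$ be the maximum of $u_1$ on $|z|=y/2$. By
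\eqref{e:inside} and Cauchy's estimate, the $r$th coefficient of $F_c$ is at most
$\cE(2\sqrt J)^{\bar u}(2/y)^r$ in absolute value, for all $r\ge0$. Let
$L=\lceil\delta\log J\rceil$, where $\delta\log(2/y)=(1-\bar u)/4$. The coefficients
with $r<L$ then have Euclidean norm $O\{\cE J^{(1+\bar u)/4}\}$. By \eqref{e:counts},
the others satisfy
\[
\sum_{r\ge L}c_r^2\le\Sigma^2\max_{r\ge L}\gamma_r\le\cE^2\,O_p\{J/(\log J)^s\}.
\]
Put $t=\{J/(\log J)^s\}^{1/2}$. By Parseval's identity, the root mean square
$\|F_c\|_2$ of $F_c$ on the unit circle is at most $\cE\,O_p(t)$. Now bound
$\log|F_c(0)|$ by its integral against harmonic measure. On the circle, this measure
has mass $\omega$ and is dominated by normalized arc length. Jensen's inequality
therefore gives
\[
1=|F_c(0)|\le B^{1-\omega}\big(\|F_c\|_2/\sqrt\omega\big)^{\omega}
\le\cE\,O_p(t^\omega).
\]

\emph{Part (ii), upper bound.} Use \eqref{e:dil} with the same $t$ and with
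$R'=1+1/\log J$, so that $t^{-w}=O(t^{-\omega})$. Write $F(z)=1-\sum_rc_rz^r$. Then
$|F|\le2t^{-w}$ on $[y,1]$, and Parseval's identity gives
$\sum_rc_r^2(R')^{2r}\le4t^{2-2w}$. Truncate the series at $L=\lceil(\log J)^3\rceil$.
This changes $F$ on $[y,1]$ by at most $2t\sum_{r>L}(R')^{-r}=o(1/J)$. By
\eqref{e:counts}, with probability tending to one, $\gamma_r\ge J\rho_r/2$ for all
$r\le L$. On this event, for constants $C$ and $C'$,
\[
\sum_{r\le L}\frac{c_r^2}{\gamma_r}
\le\frac CJ\,t^{2-2w}\sup_r\{r^s(R')^{-2r}\}
\le C'\,\frac{(\log J)^s}{J}\,t^{2-2w}=C't^{-2w}.
\]
Hence $\cE=O_p(t^{-\omega})$.

\emph{Part (iii), lower bound.} The case $R=1$ follows from (i). Otherwise fix
$R''\in(1,R)$. Since $\sum_r\rho_r(R'')^{2r}<\infty$, Markov's inequality gives
$\sum_r\gamma_r(R'')^{2r}=O_p(J)$. By the Cauchy--Schwarz inequality and
$1\le\sqrt J\,\cE$, we have $|F_c|\le\cE\,O_p(\sqrt J)$ on $|z|=R''$. Then
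\eqref{e:two} gives $1\le\cE\,O_p(J^{\omega_{R''}/2})$. Let $R''\uparrow R$, and note
that $\limsup\omega_{R''}\le\omega_R$ by Lemma \ref{l:ext}.

\emph{Part (iii), upper bound.} The case $R=\infty$ follows from $\cE\le1$. Otherwise
fix $R'>R$ and $\delta\in(0,1/2)$, and put $t=J^{1/2-\delta}$. Take $F$ from
\eqref{e:dil} if $R=1$, and from Lemma \ref{l:ext} at radius $R'$ if $R>1$. In both
cases, $|F(z)|\le Ct^{u(z)-w}$ on $|z|<R'$, where $u$ is as described after
\eqref{e:dil} and $w=u(0)$. Moreover, $\liminf w\ge\omega_R$ as $R'\downarrow R$.

There is an $r_0$ such that $\rho_r\ge(R')^{-2r}$ for all $r\ge r_0$. By continuity of
$u$ at zero and Cauchy's estimate on small circles, each fixed Taylor coefficient of
$F$ is at most $t^{o(1)}$ in absolute value. The same then holds for $1/F$. Multiply
$F$ by the Taylor polynomial of $1/F$ of degree $r_0-1$. The product has the form
$1-\sum_{r\ge r_0}c_rz^r$. Its modulus is at most $t^{-w+o(1)}$ on $[y,1]$, and
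$|c_r|\le t^{1-w+o(1)}(R')^{-r}$ uniformly in $r$.

Truncate at $L=\lceil\log t/\log R'\rceil$. This adds at most $t^{-w+o(1)}$ on
$[y,1]$. For $r_0\le r\le L$ we have $J\rho_r\ge(R')^{-2}J^{2\delta}$. So by
\eqref{e:counts}, with probability tending to one, $\gamma_r\ge J(R')^{-2r}/2$ for all
these $r$. On this event,
\[
\sum_{r\le L}c_r^2/\gamma_r\le2L\,t^{2-2w+o(1)}/J\le t^{-2w+o(1)},
\]
and hence $\cE\le J^{-(1/2-\delta)w+o(1)}$. Letting $\delta\downarrow0$ and
$R'\downarrow R$ completes the proof.
\end{proof}

\end{document}
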